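# Graphical Sample Size Criteria for Total Effects with Many Weak Surrogate Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each unobserved variable of an acyclic linear Gaussian structural equation model is measured by $p$ weak surrogate variables: their errors are independent, their loadings are unknown and spread out, and their total strength stays bounded as $p$ grows. We ask how many units $n$ are needed to estimate a squared standardized total effect. The answer is governed by an order $k$, defined through graph distances to the observed variables. If $k$ is finite and $n\le p$, the minimax mean squared error near a generic parameter is $\min\{1,p^k/n^{k+1}\}$ up to constants. We find the exact local constant when $k\ge1$ and $p^{k/(k+1)}\ll n\ll p$. If $k$ is infinite, $p^{1-\eta}$ units do not suffice for any $\eta>0$. Each of the thresholds $p^{1/2},p^{2/3},p^{3/4},\dots$ occurs, and we give graphical criteria for two classes of path diagrams.

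## 1 INTRODUCTION

### 1.1 BACKGROUND

A treatment or a response often cannot be measured directly. Kuroki, Cai and Motogaito (2005) gave graphical conditions under which the square of a total effect is nevertheless identified from surrogate variables affected by the unobserved one. Their argument builds on Vicard (2000). Related identifiability criteria are due to Stanghellini and Wermuth (2005), Leung, Drton and Hara (2016) and Sturma and Drton (2025).

One motivation of Kuroki et al. is non-destructive testing. Such a test may return thousands of sensor readings per product, each only slightly affected by the characteristic of interest and with unknown sign. Identifiability is then not the obstacle. The question is how many products must be tested, and whether the path diagram tells us this number.

Other work on causal inference with many measurements uses them to recover the unobserved variable or to reduce attenuation (Adams and Hansen, 2024; Lal, Imbens and Hull, 2026; Yadav et al., 2026). In our setting the unobserved variable cannot be recovered, and when $n\ll p$ neither can the loadings.

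The closest results concern explained variance in regression on $p$ covariates. With a known covariance matrix, Dicker (2014) estimated it from $n\gg\sqrt p$ units, and Verzelen and Gassiat (2018) proved this optimal. With an unknown covariance matrix, Kong and Valiant (2018) used chain-shaped U-statistics, and their sample size exponent tends to one as the permitted error tends to zero. Our statistics adapt theirs. The idea of hiding a parameter by matching low-order moments comes from the last two papers. Liu (2026) differentiates along a moment-matching path in a quantum estimation problem.

This paper shows that for total effects the exponent is a property of the path diagram. We prove matching local minimax bounds at every finite order, with the exact constant in the range stated above.

### 1.2 PROBLEM DESCRIPTION

In Fig. 1 the treatment $X$ is observed and the response $Y$ is not.

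$$X\longrightarrow Y\longrightarrow \{W_1,\dots,W_p\}$$

Fig. 1: Path diagram (1)

Let $X$ and $Y$ be standardized, and let $W_j=\alpha_jY+e_j$ with unit error variances. Suppose that each $\alpha_j$ has size about $p^{-1/2}$, and put $s=\sum\alpha_j^2$. If the signs of the $\alpha_j$ were known, we could add the surrogates into two reliable scores. We assume that they are unknown.

The squared total effect is identified as $\sigma_{xw_1}\sigma_{xw_2}/\sigma_{w_1w_2}$. The denominator has size $1/p$, so using this formula requires $n\gg p^2$. Estimating the loadings requires $n\gg p$, even if $Y$ is observed. We show that the true threshold is $p^{2/3}$. For $p^{2/3}\ll n\ll p$, the local minimax mean squared error is asymptotically $2p^2/(s^4n^3)$.

## 2 PRELIMINARIES

### 2.1 PATH DIAGRAM

For d-separation and the back door criterion we follow Pearl (2000).

**DEFINITION 1 (PATH DIAGRAM WITH WEAK SURROGATES)**

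Let $G$ be an acyclic path diagram, possibly with bidirected arrows, on $\boldsymbol V=\boldsymbol O\cup\boldsymbol L$. The variables in $\boldsymbol O$ are observed and those in $\boldsymbol L$ are not. They satisfy $V=AV+\epsilon$ with $\epsilon\sim N(0,\Omega)$. Here $A$ is supported on the directed arrows, and $\Omega$ is positive definite with off-diagonal support on the bidirected arrows. Write $\theta=(A,\Omega)$ and $\Sigma=(\sigma_{vw})=\operatorname{cov}(V)$.

Each $u\in\boldsymbol L$ has $p$ surrogates, which are not vertices of $G$. If $\xi_{ui}$ is the value of $u$ for unit $i$, they are

$$W_{uij}=\lambda_{uj}\xi_{ui}+e_{uij},\qquad j=1,\dots,p.$$

The errors are centered normal variables, independent of each other and of $\boldsymbol V$. The loadings and error variances are unknown and satisfy

$$\sum_j\lambda_{uj}^2=1,\qquad \max_j\lambda_{uj}^2\le p^{-1/2},\qquad 0<\operatorname{var}(e_{uij})\le1. \tag{1}$$

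The data are the observed vectors $O_i$ and all surrogates of $n$ independent, identically distributed units. □

The first condition in (1) only fixes the scale of $u$, so that $\sigma_{uu}$ is the total strength of its surrogates. Let $X$ be an ancestor of $Y\ne X$, with total effect $\tau_{yx}$. As in Kuroki et al., the target is the squared total effect between the standardized variables,

$$\psi=\tau_{yx}^2\,\sigma_{xx}/\sigma_{yy}.$$

**DEFINITION 2 (DEPTH AND ORDER)**

Two vertices are *linked* if a path without colliders joins them. The *depth* $d(v)$ is the least number of links needed to reach $\boldsymbol O$ from $v$, and is infinite if $\boldsymbol O$ cannot be reached. Let $\Sigma^{[k]}$ list the $\sigma_{vw}$, including variances, with $d(v)+d(w)\le k$.

The *order* of $\psi$ is the least $k\ge0$ such that, for generic $\theta$, the gradient of $\psi$ is a linear combination of the gradients of the entries of $\Sigma^{[k]}$. It is infinite if there is no such $k$. □

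The order depends only on $G$, $\boldsymbol O$, $X$ and $Y$. We call $\theta$ *regular* if linked vertices have nonzero covariance, the gradient of $\psi$ is nonzero, and the Jacobians of all maps $\Sigma^{[k]}$ and $(\Sigma^{[k]},\psi)$ have their generic ranks. Only finitely many of these maps are distinct, so every point outside a proper algebraic set is regular.

For a word $\boldsymbol u=(u_1,\dots,u_r)\in\boldsymbol L^r$, with repetitions allowed, define the $\boldsymbol O\times\boldsymbol O$ matrix

$$T_{\boldsymbol u}=\Sigma_{ou_1}\sigma_{u_1u_2}\cdots\sigma_{u_{r-1}u_r}\Sigma_{u_ro},\qquad T_\emptyset=\Sigma_{oo}.$$

Let $T^{[k]}$ list these matrices for all words of length at most $k$. A dot denotes a derivative along a curve of parameters, and $\|\cdot\|$ is the Frobenius norm. We put

$$M_{\boldsymbol u}=\Sigma_{oo}^{-1/2}\dot T_{\boldsymbol u}\Sigma_{oo}^{-1/2},\qquad J_k=\frac12\sum_{\boldsymbol u\in\boldsymbol L^k}\|M_{\boldsymbol u}\|^2,\qquad \nu_k=\frac{n^{k+1}}{p^k}.$$

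For $\boldsymbol i=(i_0,\dots,i_r)$, $\boldsymbol j=(j_1,\dots,j_r)$ and any array $w=(w_{uij})$, write

$$w[\boldsymbol u,\boldsymbol i,\boldsymbol j]=\prod_{l=1}^r w_{u_l i_{l-1}j_l}\,w_{u_l i_l j_l}.$$

The sum $\sum^*$ runs over $\boldsymbol i$ with distinct entries and $\boldsymbol j$ with distinct entries, and $(n)_q=n(n-1)\cdots(n-q+1)$. Constants $c,C>0$ never depend on $n$, $p$, the loadings or the error variances. They are uniform over compact sets of $\theta$.

### 2.2 LEMMAS

We use four standard Gaussian facts (see Janson, 1997). Here $f$ is smooth, and it and its derivatives grow at most polynomially.

* **(G1)** If $\zeta\sim N(m,\Gamma)$ and $(m,\Gamma)$ depends smoothly on $s$, then $\frac{d}{ds}Ef=\dot m'E\nabla f+\frac12\operatorname{tr}(\dot\Gamma E\nabla^2f)$.
* **(G2)** $E(\zeta-m)f=\Gamma E\nabla f$.
* **(G3)** If $\Gamma=I$, then $\sum_{a_1,\dots,a_q}(E\,\partial_{a_1}\cdots\partial_{a_q}f)^2\le q!\,Ef^2$. This is Bessel's inequality for Hermite polynomials.
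* **(G4)** If $f$ is a polynomial of degree at most $q$, then $Ef^4\le9^q(Ef^2)^2$.

**LEMMA 1**

Near a regular point, $\Sigma^{[k]}$ and $T^{[k]}$ are smooth functions of each other. □

**PROOF OF LEMMA 1**

A nonzero entry of $T_{\boldsymbol u}$ is a product of covariances along a sequence $u_0,u_1,\dots,u_{r+1}$. Its ends are observed, and consecutive terms are equal or linked. Hence $d(u_l)+d(u_{l+1})\le l+(r-l)=r$, so $T^{[k]}$ is a polynomial in $\Sigma^{[k]}$.

Conversely, for each $v$ of finite positive depth, choose a linked vertex $v^-$ of depth $d(v)-1$. Put $a_v=a_{v^-}\sigma_{v^-v}\ne0$, with $a_v=1$ for observed $v$. Then $a_v\sigma_{vw}a_w$ is an entry of some $T_{\boldsymbol u}$ of length $d(v)+d(w)$. Taking $w=v^-$ shows that $a_v^2$ is an entry of length $2d(v)-1$.

Suppose that $d(v)+d(w)\le k$. If $v$ and $w$ are equal or linked, then $2d(v)-1\le k$ and $2d(w)-1\le k$. The signs of $a_v$ and $a_w$ are locally constant, so $\sigma_{vw}$ is a smooth function of $T^{[k]}$. Otherwise $\sigma_{vw}=0$. Q.E.D.

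**LEMMA 2**

Let $k\ge1$ and $z_i=\Sigma_{oo}^{-1/2}O_i$. For fixed matrices $B=(B_{\boldsymbol u})$, put

$$S_B=\sum_{\boldsymbol u\in\boldsymbol L^k}\sum\nolimits^* z_{i_0}'B_{\boldsymbol u}z_{i_k}\;e[\boldsymbol u,\boldsymbol i,\boldsymbol j].$$

Then $ES_B^2\le2n^{k+1}p^k\sum_{\boldsymbol u}\|B_{\boldsymbol u}\|^2$. □

**PROOF OF LEMMA 2**

Each monomial is a product of distinct independent centered variables of variance at most one. Different monomials are therefore orthogonal, and each has second moment at most one.

The error factors of a monomial are the edges of a path that alternates between units $i$ and surrogates $(u,j)$. Thus each monomial occurs exactly twice, once for each direction of the path. If its two coefficients are $b$ and $b'$, apply $(b+b')^2\le2b^2+2b'^2$ and sum. Q.E.D.

We estimate $T_\emptyset$ by $n^{-1}\sum O_iO_i'$. For a word of length $r\ge1$ we use

$$\hat T_{\boldsymbol u}=\frac1{(n)_{r+1}}\sum\nolimits^* O_{i_0}O_{i_r}'\;W[\boldsymbol u,\boldsymbol i,\boldsymbol j]. \tag{2}$$

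Let $N_{\boldsymbol u}$ be the same expression with $e$ in place of $W$.

**LEMMA 3**

If $1\le r<n\le p$, then

$$E\|\hat T_{\boldsymbol u}-T_{\boldsymbol u}-N_{\boldsymbol u}\|^2\le C/\nu_{r-1},\qquad E\|\hat T_{\boldsymbol u}-T_{\boldsymbol u}\|^2\le C/\nu_r.$$

The second bound also holds for $r=0$. □

**PROOF OF LEMMA 3**

The case $r=0$ is immediate. For $r\ge1$, substitute $W=\lambda\xi+e$ in (2). This gives one term for each subset $F$ of the $2r$ factors, namely the factors in which $e$ is chosen. The full set gives $N_{\boldsymbol u}$, whose second moment is at most $C/\nu_r$ by Lemma 2.

The empty set gives $\kappa$ times an ordinary U-statistic with mean $T_{\boldsymbol u}$ and variance $O(1/n)$. Here $\kappa$ is the probability that $r$ independent indices with distributions $(\lambda_{u_lj}^2)_j$ are distinct. By (1), $1-\kappa\le\binom r2p^{-1/2}$. The mean squared difference from $T_{\boldsymbol u}$ is therefore at most $C/n\le C/\nu_{r-1}$.

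Let $F$ be any other subset. Suppose that $b$ of the indices $i_l$ occur in error factors, and that $a$ of the indices $j_l$ occur in two error factors. Then $a\le r-1$ and $b\ge a+1$.

Fix the values of all indices that occur in error factors, and sum over the others. By Minkowski's inequality and $\sum_j\lambda_{uj}^2=1$, the resulting coefficient has $L^2$ norm at most

$$Cn^{-b}\prod_l|\lambda_{u_lj_l}|,$$

where the product is over the $j_l$ that occur in exactly one error factor. The coefficients are independent of the errors. Different products of errors are orthogonal, and each arises from at most $|F|!$ choices of the fixed indices. Summing squares bounds the second moment by

$$Cp^a/n^b\le C(p/n)^{r-1}/n=C/\nu_{r-1}.$$

Since $\nu_r\le\nu_{r-1}$, both claims follow. Q.E.D.

The next lemma shows that no statistic has more information than those in (2), to leading order. Let $Q_\theta$ be the distribution of the data when all error variances are one and the $\lambda_{uj}$ are drawn independently from $N(0,1/p)$, once for the whole sample.

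**LEMMA 4**

Let $k\ge1$, and let $\theta_s$, $0\le s\le\delta_0$, be a smooth curve on which $T^{[k-1]}$ is constant. If $n\le p$, then for every bounded statistic $\phi$ and every $\delta\le\delta_0$,

$$|E_\delta\phi-E_0\phi|\le\int_0^\delta\iota_s\sqrt{\operatorname{var}_s\phi}\;ds,\qquad \iota_s=\sqrt{J_k(s)\nu_k}+C\sqrt{n/p}\,(1+\sqrt{\nu_k}). \tag{3}$$

Moments are taken under $Q_{\theta_s}$, and $C$ depends only on $k$ and the curve. □

**PROOF OF LEMMA 4**

All $Q_\theta$ have densities. By mollification and dominated convergence, we may assume that $\phi$ is smooth with bounded derivatives. Since a constant may be subtracted from $\phi$, it suffices to prove $|\frac d{ds}E_s\phi|\le\iota_s\|\phi\|_2$, where $\|\phi\|_2^2=E_s\phi^2$.

*Step 1: expansion of the derivative.* The distribution of $O=(O_i)$ does not depend on $s$. Given $O$, the stacked vector $\xi=(\xi_{ui})$ is $N(m,\Gamma)$, where

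$$m_{ui}=\Sigma_{uo}\Sigma_{oo}^{-1}O_i,\qquad \Gamma=(\sigma_{uv\cdot o})_{u,v\in\boldsymbol L}\otimes I_n.$$

Write $\partial_{uij}=\partial/\partial W_{uij}$. Let $\Delta$ be the block diagonal matrix of commuting operators whose block $\Delta_u$ has entries $p^{-1}\sum_j\partial_{uij}\partial_{ui'j}$. For a differential operator $D$ whose coefficients depend on $(O,\xi)$, put $\langle D\rangle=E_s(D\phi)$.

Given $(O,\xi)$, the vectors $(W_{uij})_i$ are independent, with distributions $N(0,I+\xi_u\xi_u'/p)$. By (G1),

$$\nabla_\xi E(\phi\mid O,\xi)=E(\Delta\phi\mid O,\xi)\,\xi, \tag{4}$$

and the same holds for every derivative of $\phi$. Applying (G1) to $\xi$ and using (4) gives

$$\frac d{ds}E_s\phi=\langle\dot m'\Delta\xi\rangle+\tfrac12\langle\xi'\Delta\dot\Gamma\Delta\xi\rangle+\tfrac12\langle\operatorname{tr}\dot\Gamma\Delta\rangle. \tag{5}$$

Let $P$ be a product of the matrices $\Delta$, $\Gamma$ and $\dot\Gamma$. Its *degree* is the number of factors $\Delta$. For $a\in\{m,\dot m\}$, (G2) and (4) give

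$$\begin{aligned}\langle a'P\xi\rangle&=\langle a'Pm\rangle+\langle a'P\Gamma\Delta\xi\rangle,\\ \langle\xi'P\xi\rangle&=\langle m'P\xi\rangle+\langle\xi'\Delta\Gamma P\xi\rangle+\langle\operatorname{tr}\Gamma P\rangle.\end{aligned}$$

Starting from (5), apply these identities to every term that contains $\xi$ and has degree at most $k$. The process ends after a number of steps depending only on $k$. It leaves traces of positive degree, bilinear terms of degree $k+1$, and $\sum_{r=1}^k\langle D_r\rangle$, where

$$\begin{aligned}D_r&=\dot m'\Delta(\Gamma\Delta)^{r-1}m+\tfrac12\sum_{h+l=r-2}m'(\Delta\Gamma)^h\Delta\dot\Gamma\Delta(\Gamma\Delta)^lm\\ &=\tfrac12\frac d{ds}\{m'\Delta(\Gamma\Delta)^{r-1}m\}.\end{aligned}$$

*Step 2: the remainder.* Let $D=\sum c_{\boldsymbol a}\partial_{a_1}\cdots\partial_{a_q}$, where each ordered tuple $\boldsymbol a$ appears at most once. Condition on $(O,\xi,\lambda)$ and apply (G3) and the Cauchy–Schwarz inequality. This gives

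$$|\langle D\rangle|\le\Big(q!\,E\sum c_{\boldsymbol a}^2\Big)^{1/2}\|\phi\|_2. \tag{6}$$

The blocks of a product of degree $r$ are bounded linear combinations of products $\Delta_{u_1}\cdots\Delta_{u_r}$. For $a,b\in\mathbb R^n$,

$$a'\Delta_{u_1}\cdots\Delta_{u_r}b=p^{-r}\sum_{\boldsymbol i,\boldsymbol j}a_{i_0}b_{i_r}\,\partial[\boldsymbol u,\boldsymbol i,\boldsymbol j].$$

The squared coefficients sum to $|a|^2|b|^2n^{r-1}/p^r$. For the corresponding trace they sum to $(n/p)^r$. If $a$ and $b$ are blocks of $m$, $\dot m$ or $\xi$, then $E|a|^2|b|^2\le Cn^2$. By (6), the traces and the terms of degree $k+1$ contribute at most

$$C\big(\sqrt{n/p}+\sqrt{\nu_{k+1}}\big)\|\phi\|_2=C\sqrt{n/p}\,(1+\sqrt{\nu_k})\|\phi\|_2.$$

*Step 3: the main term.* We have

$$m'\Delta(\Gamma\Delta)^{r-1}m=p^{-r}\sum_{\boldsymbol u,\boldsymbol i,\boldsymbol j}O_{i_0}'\Sigma_{oo}^{-1}\tilde T_{\boldsymbol u}\Sigma_{oo}^{-1}O_{i_r}\,\partial[\boldsymbol u,\boldsymbol i,\boldsymbol j].$$

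Here $\tilde T_{\boldsymbol u}$ is $T_{\boldsymbol u}$ with each inner factor $\sigma_{uv}$ replaced by $\sigma_{uv\cdot o}=\sigma_{uv}-\Sigma_{uo}\Sigma_{oo}^{-1}\Sigma_{ov}$. Expanding these differences shows that $\tilde T_{\boldsymbol u}-T_{\boldsymbol u}$ is a polynomial in $\Sigma_{oo}^{-1}$ and the matrices $T$ of shorter words. It is therefore constant on the curve when $r\le k$. Hence $D_r=0$ for $r<k$, and

$$D_k=\frac1{2p^k}\sum_{\boldsymbol u,\boldsymbol i,\boldsymbol j}z_{i_0}'M_{\boldsymbol u}z_{i_k}\,\partial[\boldsymbol u,\boldsymbol i,\boldsymbol j].$$

At most $Cn^kp^k$ terms have a repeated entry in $\boldsymbol i$ or $\boldsymbol j$. By (6), they contribute at most $C(n/p)^{k/2}\|\phi\|_2$.

In every other term the derivatives are taken in distinct coordinates, so (G2) replaces $\partial[\boldsymbol u,\boldsymbol i,\boldsymbol j]$ by $e[\boldsymbol u,\boldsymbol i,\boldsymbol j]$. These terms sum to $E(\phi S_M)/(2p^k)$. By Lemma 2, the absolute value of this is at most $\sqrt{J_k\nu_k}\,\|\phi\|_2$. Q.E.D.

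## 3 SAMPLE SIZE CRITERIA

Fix a regular point $\theta_0$ and a radius $\rho>0$. The local minimax risk is

$$\mathcal R=\inf_{\hat\psi}\,\sup E\{\hat\psi-\psi(\theta)\}^2,$$

where the supremum is over $|\theta-\theta_0|\le\rho$ and all loadings and error variances satisfying (1).

**THEOREM 1**

Let $\psi$ have order $k$, and let $\rho$ be sufficiently small.

(a) If $k<\infty$, then for all sufficiently large $p$ and all $n\le p$,

$$c\min\{1,p^k/n^{k+1}\}\le\mathcal R\le C\min\{1,p^k/n^{k+1}\}.$$

(b) If $1\le k<\infty$, $n/p\to0$ and $\nu_k\to\infty$, then

$$K\le\liminf\nu_k\mathcal R\le\limsup\nu_k\mathcal R\le K+C\rho.$$

Here $C$ does not depend on $\rho$, and $K$ is the following maximum over tangent vectors at $\theta_0$:

$$K=\max\{\dot\psi^2/J_k:\ \dot\Sigma^{[k-1]}=0,\ \dot\psi\ne0\}.$$

(c) If $k=\infty$ and $\eta>0$, then $\mathcal R$ stays bounded away from zero as $p\to\infty$ with $n\le p^{1-\eta}$. □

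Thus, for finite $k$ and $n\le p$, the risk tends to zero exactly when $n\gg p^{k/(k+1)}$.

**PROOF OF THEOREM 1**

Suppose first that $1\le k<\infty$. Consider the tangent vectors at $\theta_0$ with $\dot\Sigma^{[k-1]}=0$. By Lemma 1 and the definition of the order, $\dot\psi$ is not identically zero on this subspace, but vanishes whenever all $M_{\boldsymbol u}$, $\boldsymbol u\in\boldsymbol L^k$, vanish. Hence on this subspace

$$\dot\psi=\sum_{\boldsymbol u\in\boldsymbol L^k}\operatorname{tr}(B_{\boldsymbol u}'M_{\boldsymbol u}), \tag{7}$$

where $B$ can be chosen among the attainable values of $M$. By the Cauchy–Schwarz inequality, the maximum defining $K$ is attained and $K=2\sum\|B_{\boldsymbol u}\|^2$.

*Upper bounds.* Let $k<\infty$. By Lemma 1 and the constant rank theorem, $T^{[k]}$ maps a neighborhood of $\theta_0$ onto a submanifold, and $\psi=\bar\psi(T^{[k]})$ for a smooth function $\bar\psi$ on it.

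Choose a linear functional $\ell$ with $\ell(\dot T^{[k]})=\dot\psi$ for all tangent vectors at $\theta_0$. For $k\ge1$, take its part of length $k$ to be the right side of (7). This is possible because the difference between the two sides of (7) vanishes when $\dot T^{[k-1]}=0$, and so is linear in $\dot T^{[k-1]}$.

Let $\pi$ be a smooth local retraction onto the submanifold, and put

$$g(t)=\bar\psi(\pi(t))+\ell(t-\pi(t)).$$

Cut $g$ off outside a neighborhood of $T^{[k]}(\theta_0)$, so that it is smooth with compact support. Then $g(T^{[k]})=\psi$ near $\theta_0$, and the derivative of $g$ at $T^{[k]}(\theta_0)$ is $\ell$.

Take $\hat\psi=g(\hat T^{[k]})$. As $g$ is bounded and Lipschitz, Lemma 3 gives the upper bound in (a). For $n\le k$ a constant estimator suffices.

For (b), put $h=\hat T^{[k]}-T^{[k]}$. Taylor's formula gives

$$\hat\psi-\psi=\ell(h)+O(\rho\|h\|+\|h\|^2).$$

By Lemma 3 and (G4), $E\|h\|^2\le C/\nu_k$ and $E\|h\|^4\le C/\nu_k^2$. Lemma 3 also shows that $\ell(h)$ differs from $S_B/(n)_{k+1}$ by at most $C(\rho+\sqrt{n/p})/\sqrt{\nu_k}$ in $L^2$. The term $\rho$ accounts for replacing $\Sigma_{oo}(\theta_0)$ by $\Sigma_{oo}(\theta)$. Finally, Lemma 2 bounds the second moment of $S_B/(n)_{k+1}$ by $(K+o(1))/\nu_k$. This proves the upper bound in (b).

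*Lower bounds.* Under $Q_\theta$ and given $\lambda$, we may divide each vector $\lambda_u$ by $|\lambda_u|$ and multiply the variable $u$ by $|\lambda_u|$. This changes neither the data nor $\psi$. Let $|\theta-\theta_0|\le\rho/2$. By Gaussian tail bounds, with probability $1-o(p^{-2})$ the new loadings satisfy (1) and the new parameter is within $\rho$ of $\theta_0$.

Estimators may be truncated to the range of $\psi$ on the ball. An estimator with maximal risk $R$ then has risk at most $R+o(p^{-2})$ under $Q_\theta$, which bounds both its squared bias and its variance. For a curve in the smaller ball that satisfies (3), it follows that

$$\mathcal R\ge\frac{\{\psi(\theta_\delta)-\psi(\theta_0)\}^2}{\big(2+\int_0^\delta\iota_s\,ds\big)^2}-o(p^{-2}). \tag{8}$$

Since $\nu_k\le p$, the last term is negligible in what follows.

Let $1\le k<\infty$. By the constant rank theorem and Lemma 1, there is a curve from $\theta_0$ on which $T^{[k-1]}$ is constant and whose initial tangent attains $K$. Choose $\delta_0$ so that the curve stays in the smaller ball and $|\dot\psi|\ge c$. Lemma 4 gives $\iota_s\le C(1+\sqrt{\nu_k})$. Taking $\delta=\delta_0\min\{1,\nu_k^{-1/2}\}$ in (8) proves (a).

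In the setting of (b), (8) with fixed $\delta$ gives

$$\liminf\nu_k\mathcal R\ge\frac{\{\psi(\theta_\delta)-\psi(\theta_0)\}^2}{\big(\int_0^\delta\sqrt{J_k(s)}\,ds\big)^2},$$

and the right side tends to $K$ as $\delta\to0$.

If $k=0$, take any curve with $\dot\psi\neq0$. The Cramér–Rao inequality for the complete data $(O,\xi,W)$ gives (3) with $\iota_s=C\sqrt n$, and (a) follows as before.

If $k=\infty$, the lists $\Sigma^{[r]}$ are the same for all large $r$. So there is a curve with $\dot\psi\ne0$ on which every $T_{\boldsymbol u}$ is constant. Choose $r$ so large that $\nu_r\le1$ whenever $n\le p^{1-\eta}$. Lemma 4, with $r$ in place of $k$, gives $\iota_s\le C$. Now (8) proves (c). Q.E.D.

We next read the order from the graph. The condition of Kuroki et al. asks the unobserved variable, together with covariates, to separate three variables. With weak surrogates, the deciding question is whether it separates two.

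**THEOREM 2**

Suppose that $G$ has no bidirected arrows and that $\boldsymbol L=\{U\}$, where $U$ is $X$ or $Y$. Consider the following condition on distinct observed variables $V_1,V_2$ and a set $\boldsymbol Z$ of other observed variables:

(1) $\{U\}\cup\boldsymbol Z$ d-separates $V_1$ from $V_2$, and

(2) $\boldsymbol Z$ d-separates $U$ from neither $V_1$ nor $V_2$.

If such $V_1,V_2,\boldsymbol Z$ exist, the order is at most one. Otherwise it is exactly two. In the latter case, if $U=Y$, then

$$K=\frac{2\psi^2}{\gamma^2\sigma_{yy}^4},$$

where $\gamma$ is the squared multiple correlation of $Y$ with $\boldsymbol O$. □

**PROOF OF THEOREM 2**

Since $d(U)=1$, the list $\Sigma^{[1]}$ contains every covariance except $\sigma_{uu}$, and $\Sigma^{[2]}$ contains all of them. The parents of $X$ satisfy the back door criterion, so $\tau_{yx}=\sigma_{xy\cdot \mathrm{pa}(x)}/\sigma_{xx\cdot \mathrm{pa}(x)}$. Thus the order is at most two.

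The conditional independence corresponding to (1) is

$$\sigma_{v_1v_2\cdot z}\,\sigma_{uu\cdot z}=\sigma_{v_1u\cdot z}\,\sigma_{v_2u\cdot z}. \tag{9}$$

Under (2), the right side is generically nonzero. Then (9) expresses $\sigma_{uu}$ rationally in $\Sigma^{[1]}$, and the order is at most one.

Suppose that no such variables exist. Add $s\ge0$ to $\sigma_{uu}$ and leave the rest of $\Sigma$ unchanged. A conditional covariance of two distinct variables is unaffected unless $U$ is in the conditioning set. For a d-separation with $U$ in the conditioning set, (2) fails. Hence the right side of (9) and $\sigma_{v_1v_2\cdot z}$ both vanish, and (9) continues to hold. The new matrix is therefore Markov to $G$, and regression on parents gives a smooth curve $\theta_s$ with $\Sigma^{[1]}$ constant.

If $U=Y$, then $\dot\psi=-\psi/\sigma_{yy}$ on this curve. If $U=X$, then $\psi$ is proportional to $\sigma_{xx}/(\sigma_{xx}-b)^2$ for a constant $0\le b<\sigma_{xx}$. In both cases $\dot\psi<0$ whenever $\psi>0$, so the order is two.

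Since $\theta$ is a smooth function of $\Sigma$, this is the only direction with $\dot\Sigma^{[1]}=0$. For $U=Y$ it has $\dot T_{(y,y)}=\Sigma_{oy}\Sigma_{yo}$, so $J_2=\gamma^2\sigma_{yy}^2/2$. The formula for $K$ follows. Q.E.D.

In Fig. 1 we have $\gamma=\psi$, and $\sigma_{yy}=s$ on the scale (1). This gives the constant $2/s^4$ of Section 1.2. An estimator attaining the threshold $p^{2/3}$ there is $\hat T_{(y)}^2/(\hat T_\emptyset\hat T_{(y,y)})$.

As a second example, let only $X$ be unobserved in $Z\to X\to Y$. Then $n\gg p^{1/2}$ suffices. Adding the arrow $Z\to Y$ raises the threshold to $p^{2/3}$.

We now allow several unobserved variables and bidirected arrows.

**THEOREM 3**

Suppose that

(1) $Y$ is unobserved, has finite depth $d$ and has no children in $G$, and

(2) some $\boldsymbol Z\subset\boldsymbol V$ satisfies the back door criterion relative to $(X,Y)$, and every member of $\{X\}\cup\boldsymbol Z$ has depth at most $d$.

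Then the order is $2d$, so the threshold is $p^{2d/(2d+1)}$. □

**PROOF OF THEOREM 3**

The formula $\tau_{yx}=\sigma_{xy\cdot z}/\sigma_{xx\cdot z}$ expresses $\psi$ through $\Sigma^{[2d]}$. Since $Y$ has no children, increasing its error variance changes only $\sigma_{yy}$. This leaves $\Sigma^{[2d-1]}$ fixed and gives $\dot\psi=-\psi/\sigma_{yy}$, which is generically nonzero. Q.E.D.

Here the estimator need not use $\theta_0$. Taking all $a_v>0$ in Lemma 1 recovers the required covariances up to sign changes of the variables, and these do not affect $\psi$. Substituting (2) gives an error $O_P(\nu_{2d}^{-1/2})$ at every regular point, when $n\le p$ and $\nu_{2d}\to\infty$.

In Fig. 2, only $Z$ is observed.

$$\text{(a)}\ \ X\to Y\qquad\quad\text{(b)}\ \ Z\to X\to Y\qquad\quad\text{(c)}\ \ Z\to U\leftarrow X\to Y$$

Fig. 2: Path diagram (2)

In all three diagrams, two surrogates of $X$ and two of $Y$ already identify $\psi$, so $Z$ and $U$ are irrelevant to identification. Yet they determine the sample size. In (a) the order is infinite, and $p^{1-\eta}$ units never suffice. In (b) the threshold is $p^{2/3}$. In (c) it is $p^{4/5}$, although $Z$ is independent of both the treatment and the response.

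**COROLLARY 1**

Every nonnegative integer is the order of a total effect in some path diagram. □

**PROOF OF COROLLARY 1**

A fully observed arrow $X\to Y$ has order zero. For $d\ge1$, take

$$Z\leftrightarrow U_1\leftrightarrow\cdots\leftrightarrow U_{d-1}\leftrightarrow X\to Y$$

with only $Z$ observed. Then $d(X)=d(Y)=d$, and Theorem 3 gives order $2d$.

For odd orders, let $d\ge0$ and start from $U\leftarrow X\to Y$. Join each of $U$ and $Y$ to its own observed variable by a separate chain of $d$ bidirected arrows. For $d=0$ this means that $U$ and $Y$ are observed. All other vertices are unobserved. Then $d(U)=d(Y)=d$ and $d(X)=d+1$. The formula

$$\psi=\frac{\sigma_{xy}\sigma_{uy}}{\sigma_{xu}\sigma_{yy}}$$

shows that the order is at most $2d+1$.

For $t$ near one, multiply the coefficient of $X\to Y$ by $t$ and divide that of $X\to U$ by $t$. Adjust the error variances of $U$ and $Y$ to preserve their variances. Only $\sigma_{xu}$ and $\sigma_{xy}$ change, so $\Sigma^{[2d]}$ is fixed, while $\psi$ is multiplied by $t^2$. The order is therefore $2d+1$. Q.E.D.

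## 4 CONCLUSION

With many weak surrogates, a covariance between unobserved variables must be reached through chains of links from the observed ones. Each visit to an unobserved variable multiplies the sampling variance by $p/n$. Theorem 1 shows that no estimator avoids this cost, and that the leading information is the sum $J_k$ over these chains. As a result, variables that play no part in identification can change the exponent of the required sample size.

We end with three comments on scope. First, the minimax results are local and concern regular points, which excludes a zero total effect. Second, Theorems 2 and 3 cover two classes of diagrams; for others the order is found from the rank comparison in Definition 2. Third, we have assumed Gaussian variables, independent surrogate errors and a common number $p$ of surrogates. The exact risk when $n$ is proportional to $p$, where the remainder in Lemma 4 is no longer negligible, is left open.
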